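\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{informal}[2]{\par\medskip\noindent
  \textbf{#1~\ref{#2} (informal).}\itshape}{\par\medskip}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Ball}{\mathrm B}
\newcommand{\tdef}{\tau_{\rm def}}
\newcommand{\tobs}{\tau_{\rm obs}}
\numberwithin{equation}{section}
\title{Doubly Logarithmic Sample Complexity of\\ Stochastic Chain-of-Thought Learning}
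\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic autoregressive generator answers a prompt by sampling a chain of $M$ tokens. In the model of Doron-Arad, Mehalel, and Mossel, a learner sees one chain per training prompt and must predict the distribution of the final token. For deterministic generators, the number of chains needed does not depend on $M$. For stochastic generators, the known route is to learn the law of the whole chain, and this takes $\Omega(\log M)$ samples already at pseudo-dimension one.

We show that the answer is far cheaper to learn than the chain. For every class of pseudo-dimension $d$, $\operatorname{poly}(d,1/\varepsilon,\log\log M)$ chains suffice to learn the final-token probability to KL error $\varepsilon$. Nothing else is assumed about the class. More generally, the same training data suffice to predict any bounded score of $k$ independent chains, with polynomial dependence on $k$. For $k=2$ we prove a lower bound of $\Omega(\sqrt{\log\log M})$ at pseudo-dimension one. The worst-case horizon dependence for such scores is therefore $(\log\log M)^{\Theta(1)}$, whereas for deterministic generators there is none.
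\end{abstract}

\section{Introduction}

A language model gives its answer at the end of a long sampled chain of thought ($\ct$). From examples of such chains one may try to learn the law of the chain, or only the law of the answer. Next-token training aims at the first, while tasks are graded on the second. This paper asks how much cheaper the second goal can be.

For deterministic generators, introduced as a learning model by Joshi et al.~\cite{joshi}, both goals are cheap. If the next-token class has finite VC dimension, the entire chain can be learned from a number of samples that is independent of the horizon $M$~\cite{hmm,li}.

Doron-Arad, Mehalel, and Mossel~\cite{dmm} introduced the stochastic model and asked whether this picture survives. They reduced $\ct$ learning at accuracy $\varepsilon$ to one-step learning at accuracy $\varepsilon/M$, and showed that this change of scale is needed for arbitrary classes. The resulting bound is at least linear in $M$ even for a single unknown coin. This leaves open the direct counterpart of the deterministic theorem: \emph{if the next-token class has bounded dimension, how does the cost of learning the answer grow with $M$?}

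The deterministic strategy cannot carry over. A single biased token hidden among $M$ fair ones changes the law of the chain by a constant, and finding it takes $\log M$ samples. To go below $\log M$, a learner must predict the answer while being wrong about the process that produces it. We show that this is possible for every class of finite pseudo-dimension.

\subsection{The model}

\paragraph{Generators and samples.}
We use the model of~\cite{dmm}, with $\Sigma=\{0,1\}$. A generator $g$ assigns to each state $s\in\Sigma^\star$ the probability $p_g(s)$ that the next token is $1$. A \emph{chain} from prompt $x$ is a sequence $Z_1,\ldots,Z_M$ in which $Z_t$ is Bernoulli with mean $p_g(xZ_{<t})$ given the past. A $\ct$ sample is a prompt $X\sim P$ together with one chain of the target $g_\star\in\cF$. Both $P$ and $g_\star$ are unknown.

The \emph{pseudo-dimension} of $\cF$ is the VC dimension of the sets $\{(s,\theta):p_g(s)>\theta\}$, $g\in\cF$. For deterministic generators it is the VC dimension.

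\paragraph{Learning the answer.}
Let $q_g(x)=\Pr_g(Z_M=1\mid x)$. As in~\cite{dmm}, $m_{\ct}^{\cF,M}(\varepsilon,\delta)$ is the least number of samples from which some learner, for all $P$ and $g_\star$, outputs $\widehat q$ with $\E_X\KL(q_{g_\star}(X)\|\widehat q(X))\le\varepsilon$ with probability at least $1-\delta$.

\paragraph{Learning a score.}
A \emph{$k$-chain score} is a known function $\phi$ of a prompt and $k$ chains, with values in $[0,1]$. Its value $V_g(x)$ is its expectation on $k$ independent chains of $g$ from $x$. The final token and the verdict of a verifier are one-chain scores. The verdict of a judge that compares $k$ sampled solutions is a $k$-chain score. Let $m_\phi^{\cF,M}(\varepsilon)$ be the least number of samples from which some learner, for all $P$ and $g_\star$, outputs $\widehat V$ with
\[
\E\,|\widehat V(X)-V_{g_\star}(X)|\le\varepsilon .
\]
The expectation is over the sample and $X\sim P$. Each training prompt comes with one chain, whatever $k$ is.

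\subsection{Our results}

Our main theorem holds for every class of finite pseudo-dimension. It allows probabilities equal to $0$ or $1$ and assumes no smoothness, mixing, or bound on memory.

\begin{informal}{Theorem}{thm:main}
If $\cF$ has pseudo-dimension $d$, then every $k$-chain score satisfies
$m_\phi^{\cF,M}(\varepsilon)\le\operatorname{poly}(d,k,1/\varepsilon,\log\log M)$.
Consequently (Corollary~\ref{cor:kl}),
\[
m_{\ct}^{\cF,M}(\varepsilon,\delta)\le\operatorname{poly}(d,1/\varepsilon,\log\log M)\cdot\log(2/\delta).
\]
\end{informal}

Learning the law of the chain can take $\log_2M-1$ samples at $d=1$ (Proposition~\ref{prop:trace}). So the worst-case cost of the answer is at most polylogarithmic in the worst-case cost of the chain. The doubly logarithmic term cannot be removed from the theorem.

\begin{informal}{Theorem}{thm:lower}
For every large $M$, some class of pseudo-dimension one and some two-chain score satisfy $m_\phi^{\cF,M}(1/3)=\Omega(\sqrt{\log\log M})$.
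\end{informal}

Table~\ref{tab} summarizes the picture. The upper bound is an asymptotic, information-theoretic statement: the polynomial has large degree, and the learner is not efficient. For $k=1$ we do not decide whether the remaining dependence on $M$ is necessary.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Generators & Goal & Dependence on $M$ & Source\\
\midrule
Deterministic & chain, answer, any score & none & \cite{hmm,li}\\
Stochastic & answer & $\le m_{\rm base}(\varepsilon/M)$ & \cite[Theorem 5.1]{dmm}\\
Stochastic & law of the chain & $\Omega(\log M)$ & Proposition~\ref{prop:trace}\\
Stochastic & answer & $(\log\log M)^{O(1)}$ & Corollary~\ref{cor:kl}\\
Stochastic & score of $k\ge2$ chains & $(\log\log M)^{\Theta(1)}$ & Theorems~\ref{thm:main}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Worst-case number of $\ct$ samples at fixed dimension, accuracy, and $k$. Here $m_{\rm base}$ is the one-step sample complexity of~\cite{dmm}.}
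\label{tab}
\end{table}

\subsection{Related work}

In the deterministic model, Joshi et al.~\cite{joshi} proved a bound logarithmic in $M$. They also showed that learning from final answers alone can cost $\Omega(M)$ samples. Hanneke, Mehalel, and Moran~\cite{hmm} removed the dependence on $M$ under $\ct$ supervision. Li~\cite{li} found the optimal rate, and Altabaa, Lafferty, and Montasser~\cite{alm} attained it by bagging. These results recover the whole chain.

The closest work is~\cite{dmm}. Its reduction to one-step learning also recovers the law of the chain. So does the bound of Dewasurendra for logistic generators, described in~\cite[Section 8.1]{dmm}, which uses $\rho$-estimation~\cite{bb} and is logarithmic in $M$. The guarantees of Foster, Block, and Misra~\cite{fbm} for behavior cloning go through the same law. They depend on the cardinality or covering numbers of the class, which can grow with $M$ at fixed pseudo-dimension.

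Matching a distribution only on prescribed tests is the idea of outcome indistinguishability~\cite{oi}. Cao and Vempala~\cite{cv} study it for next-token prediction against bounded distinguishers. Our scores are computationally unrestricted, and our bound comes from the dimension of the target class.

Several ingredients are borrowed. We write logarithmic loss as an integral over thresholds, following Schervish~\cite{schervish}. The leave-one-out analysis of bagging~\cite{breiman} through one selected step per chain is from~\cite{alm}; Lemma~\ref{lem:bag} adapts it to noisy tokens. We use the entropy bounds of Haussler~\cite{haussler} and of Rudelson and Vershynin~\cite{rv}. Revealing information until a potential stops growing is familiar from regularity and correlation-rounding arguments~\cite{ttv,rt}. The lower bound hides a path in a tree, as in~\cite{maze}. The main new steps are the system of halving budgets in Section~\ref{sec:learner} and its analysis for adaptively generated states in Section~\ref{sec:analysis}.

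\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:sketch} sketches the proofs. Section~\ref{sec:tools} states four tools, proved in Appendix~\ref{app}. Section~\ref{sec:learner} defines the learner, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Parameters.}
Logarithms are natural, $c,C>0$ are universal constants, and $\asymp$ denotes equality up to such constants. Let $\cF$ have pseudo-dimension at most $d\ge1$. Fix an integer $T\ge\max\{d,k,4\log\log(16M)\}$ that is larger than a suitable universal constant. Put
\[
G=MT^{900},\qquad L=\log G,\qquad R=2^{T/2},\qquad \xi=T^{-30},\qquad \eta=\frac1{30T}.
\]
Then $L\le R/3$. No exponent in this paper is optimized.

\paragraph{The Bayesian setting.}
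Until Section~\ref{sec:remove}, and in the appendix, we make three assumptions. The law $P$ is known and finitely supported. Every $p_g(s)$ lies on the grid $\{1/G,\ldots,1-1/G\}$. The target $g_\star$ is drawn from a known prior. Only finitely many states are then reachable, so we may take $\cF$ finite. Probabilities include the draw of $g_\star$ and of the data.

We read a sequence of fresh chains as one sequence of tokens $Z_t$. The state $s_t$ is the prompt of the current chain followed by that chain's earlier tokens, and $p_t=p_{g_\star}(s_t)$. A quantity is \emph{predictable} at time $t$ if it is determined by $g_\star$, the training data, the prompts, and $Z_{<t}$. We write $\E_t$ for expectation given these.

\paragraph{Thresholds and votes.}
Let $\Theta=[1/G,1-1/G]$ and $y_u(\theta)=\one\{u>\theta\}$. The interval between $u$ and $v$, in either order, is $\langle u,v\rangle$. Endpoints have measure zero and are ignored. A \emph{vote} is a function
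\[
F(s,\theta)=\sum_{g\in\cF}\nu(g)\,y_{p_g(s)}(\theta),
\]
where $\nu$ is a probability distribution on $\cF$. Let $\med F(s)$ be a median of $p_g(s)$ under $\nu$. For every $u\in\Theta$,
\begin{equation}\label{eq:median}
|F(s,\cdot)-y_u|\ge\tfrac12\ \text{ inside }\langle u,\med F(s)\rangle,
\qquad
|F(s,\cdot)-y_u|\le\tfrac12\ \text{ outside it}.
\end{equation}
The \emph{error set} of $F$ at time $t$ is $\{\theta:|F(s_t,\theta)-y_{p_t}(\theta)|>\eta\}$. It is empty or an interval touching $p_t$.

\paragraph{Lengths and losses.}
Write $u[1]=u$ and $u[0]=1-u$. Given a mean $p\in\Theta$ and a token $Z$, put $y=y_p(\theta)$ and define on $\Theta$
\begin{align*}
\alpha(d\theta)&=\frac{d\theta}{\sqrt{\theta(1-\theta)}}, &
\ell(d\theta)&=(2y-1)\frac{Z-\theta}{\theta(1-\theta)}\,d\theta,\\
\kappa(d\theta)&=\frac{\alpha(d\theta)}{\sqrt{\theta[Z]}}, &
w(d\theta)&=\frac{\one\{Z=y\}}{p[y]}\cdot\frac{|p-\theta|}{\theta(1-\theta)}\,d\theta .
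\end{align*}
The metric $\alpha(u,v)=\alpha\langle u,v\rangle\le\pi$ is equivalent to Hellinger distance. The length $\kappa\ge\alpha$ also registers surprising tokens. The signed measure $\ell$ is excess logarithmic loss:
\begin{equation}\label{eq:logloss}
\ell\langle u,v\rangle=\log\frac{v[Z]}{u[Z]}\qquad\text{whenever }v\in\langle u,p\rangle .
\end{equation}
The \emph{weight} $w$ is nonnegative and has the same mean as $\ell$ when $Z$ has mean $p$. A subscript $t$ means $p=p_t$ and $Z=Z_t$. An interval is \emph{one-sided} if $p$ is not in its interior.

\section{Proof sketches}\label{sec:sketch}

\paragraph{Theorem~\ref{thm:main}.}
A biased token at an unknown position is hard to find, but it is also harmless, because a fixed score is sensitive to few positions. This suggests learning the errors that can be located and ignoring the rest. Lemma~\ref{lem:bag} supplies the basic step. On any known set of about $e^S$ candidate positions, one batch of data leaves errors of total weight far below $S$. The first batch thus leaves weight about $\log M$.

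The difficulty is that correcting one error can reveal where the next one is. This can happen $\log M$ times in succession, so we cannot afford a fresh batch for each correction. Instead we train $T\approx\log\log M$ estimators on successive batches and let them write short messages to a common transcript. A message must pay for its length by locating or correcting errors of the preceding estimator. The credit available is halved from each estimator to the next. Given the earlier batches, the transcript therefore has few possible values, and the candidate positions they point to are few enough for the next batch to handle. The last budget would pay for messages from the target itself. It is too small to buy any, so the transcript depends only on the data.

When no message is worth sending, we must show that the remaining errors are invisible to the score. States are generated adaptively, so early hidden errors could steer a chain toward states where a short description of an estimator is wrong. We use $T$ descriptions of increasing precision. Steering against one of them forces a large likelihood ratio for the next. A large likelihood ratio in turn exhibits a message worth sending.

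\paragraph{Theorem~\ref{thm:lower}.}
The target is a path in a tree, and prompt $j$ scans level $j$. One chain cannot distinguish the true node from false alarms, but two chains can. The levels must grow doubly exponentially, so about $\log\log M$ of them fit in the horizon. The learner gains almost nothing until some prompt appears twice.

\section{Statistical tools}\label{sec:tools}

The first lemma concerns a single token. Exchanging $0$ and $1$ gives the corresponding statements for intervals to the right of $p$.

\begin{lemma}\label{lem:token}
Let $Z$ have mean $p$, and let $E=[u,v]\subseteq\Theta$ with $v\le p$. Then:
\begin{enumerate}
\item[(a)] $\E e^{-\ell(E)}\le1$ and $\E e^{w(E)/6-\ell(E)/2}\le1$.
\item[(b)] $\E(\ell(E)-w(E))^2\le3\,\E\min\{w(E),1\}$.
\item[(c)] $w(E)\le\log(v/u)$, and
\[
\alpha(u,v)\asymp\frac{v-u}{\sqrt{v(1-u)}},\qquad
\min\{w(E),1\}\asymp\one\{Z=1\}\frac{\alpha(u,v)\alpha(u,p)}{\sqrt{pv}} .
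\]
In particular $\E\min\{w(E),1\}\ge c\,\alpha(E)^2$, and the two sides are comparable when $v=p$.
\item[(d)] $w(B)\le\kappa(B)\,\kappa\langle u,p\rangle$ for every measurable $B\subseteq\langle u,p\rangle$.
\item[(e)] $\E\kappa(J)^2\le CL^2\alpha(J)^2$ for every interval $J\subseteq\Theta$ containing $p$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sums}
Let $E_t$ be predictable one-sided intervals. Let $w_{\le t}$ and $\ell_{\le t}$ be the partial sums of $w_t(E_t)$ and $\ell_t(E_t)$, with totals $w_{\rm tot}$ and $\ell_{\rm tot}$. For $x,x'>0$:
\begin{enumerate}
\item[(a)] $\Pr\{\exists t:\ \ell_{\le t}<w_{\le t}/3-x\}\le e^{-x/2}$.
\item[(b)] $\Pr\{w_{\rm tot}\le x,\ \sum_t\alpha(E_t)^2>x'\}\le C(x+1)/x'$.
\item[(c)] $\Pr\{\exists t:\ w_{\le t}\le x,\ |\ell_{\le t}-w_{\le t}|>x'\}\le3\,\E\min\{w_{\rm tot},x+1\}/x'^2$.
\end{enumerate}
\end{lemma}

Votes have short approximate descriptions. It is essential that their length is linear in $\rho$.

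\begin{lemma}\label{lem:cover}
Let $1\le\rho\le T^{20T}$, and let $\mu$ be a measure of mass at most $e^{2\rho}$ on pairs $(s,\theta)$. There is a set of at most $\exp(T^{10}\rho)$ votes that contains, for every vote $F$, a member $F'$ with $\mu\{|F-F'|>\eta/(2T)\}\le e^{-\rho}$.
\end{lemma}

A \emph{block} consists of $T^{290}$ independent samples, and a \emph{batch} consists of $T^{120}$ blocks. Given earlier data $D$ and a new batch, the \emph{bagged posterior} is the vote of the following random generator. Choose $T^{40}$ blocks of the batch uniformly with replacement, and draw a generator from the posterior given $D$ and the chosen blocks.

\begin{lemma}\label{lem:bag}
Let $U_t\subseteq\Theta$ be a closed interval determined by $D$, the current prompt, and the earlier tokens of the current chain. Let $S\ge T^2$, and let $\pi$ be the probability that $\sum_t\E_tw_t(U_t)>e^S$ on a fresh block. Let $\Omega_t$ be the error set of the bagged posterior. Except with probability $CT(\pi+\xi)$, both
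\[
\sum_tw_t(\Omega_t\cap U_t)\qquad\text{and}\qquad\sum_t\alpha(\Omega_t\cap U_t)^2
\]
are at most $T^{60}S$ on a fresh block, and at most $T^{-200}S$ on a single fresh chain.
\end{lemma}

The bagged posterior does not depend on $U$. We may therefore choose $U$ after the learner has been defined.

\section{The learner}\label{sec:learner}

\subsection{A sequence of votes}

Take $T$ batches, and let $D_j$ consist of the first $j+1$ of them. Let $o(s)$ be the median of the bagged posterior of the first batch, and put $o_t=o(s_t)$. Define
\[
F_0(s,\cdot)=y_{o(s)},\qquad F_T(s,\cdot)=y_{p_{g_\star}(s)} .
\]
For $1\le j<T$, let $F_j$ be the bagged posterior of batch $j+1$ given $D_{j-1}$. Let $\Omega_{j,t}$ be the error set of $F_j$, so that $\Omega_{0,t}=\langle o_t,p_t\rangle$ and $\Omega_{T,t}=\emptyset$. For each \emph{level} $0\le j<T$, define the increment
\[
\Delta_{j,t}=F_{j+1}(s_t,\cdot)-F_j(s_t,\cdot),\qquad\text{so that}\qquad\sum_{j<T}\Delta_{j,t}=y_{p_t}-y_{o_t}.
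\]
Let $\Ball_t(r)=\{\theta\in\Theta:\alpha(o_t,\theta)\le r\}$. For a \emph{resolution} $\delta\in\{1,\frac12,\frac14,\ldots\}$ and a function $f$ on $\Theta$, put
\[
\|f\|_\delta=\sup\Big\{\frac1\delta\Big|\int_Kf\,d\alpha\Big|:\ K\subseteq\Theta\text{ an interval},\ \alpha(K)\le\delta\Big\}.
\]
This is a seminorm, and $\|y_u-y_v\|_\delta=1$ whenever $\alpha(u,v)\ge\delta$.

\subsection{The transcript}

A \emph{transcript} $W$ consists of $D_0$ and a list of messages. A process is \emph{local} if its value at time $t$ is a fixed function of $W$, the prompt, and the earlier tokens of the current chain. A \emph{configuration} consists of a transcript and two kinds of local processes.
\begin{itemize}
\item A radius $\sigma_t\ge0$. The interval $I_t=\Ball_t(\sigma_t)$ is called \emph{exposed}.
\item For each level $j$ and resolution $\delta$, a \emph{guess} $a_{j,t,\delta}$ of $\Delta_{j,t}$. It is a bounded measurable function on $\Theta$ or the abstention symbol $\bot$. It must be the zero function if $\delta>\sigma_t$.
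\end{itemize}
Put
\[
\lambda=T^{80},\qquad\beta=\frac1{12T},\qquad r_j=\frac{2^{T-j}}{4\lambda}.
\]
The loss of a guess is $\operatorname{loss}_\delta(a,\Delta)=\one\{\|\Delta-a\|_\delta>4\eta\}$, except that $\operatorname{loss}_\delta(\bot,\Delta)=\beta$. On one fresh chain, let
\[
\Gamma_j=\sum_t\sum_\delta\delta^2\big(\operatorname{loss}_\delta(0,\Delta_{j,t})-\operatorname{loss}_\delta(a_{j,t,\delta},\Delta_{j,t})\big).
\]
Each level has two potentials, both capped at $r_j$:
\[
\Phi_j=\E\min\Big\{r_j,\sum_tw_t(\Omega_{j,t}\cap I_t)\Big\},\qquad
\Psi_j=\E\min\{r_j,\Gamma_j\}.
\]

Start with no messages and with all radii and guesses zero. All potentials are then zero. A level-$j$ \emph{message of length} $x\ge1$ is a function of $(W,F_j,F_{j+1})$ with values in a set of size at most $e^x$. A level-$j$ \emph{move} appends such a message to $W$ and then does one of the following.
\begin{enumerate}
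\item It enlarges the radii, adding at most $e^T$ to $\sum_t\sigma_t^2$ along every possible chain. This move is \emph{profitable} if it raises $\Phi_j$ by at least $x/\lambda$.
\item It changes the level-$j$ guesses. This move is \emph{profitable} if it raises $\Psi_j$ by at least $x/\lambda$.
\end{enumerate}
Make profitable moves, in any order, until none exists. The potentials are numbers, so the sequence of moves is fixed before any data are seen. Only the contents of the messages are random.

\begin{lemma}\label{lem:protocol}
The process terminates. In the final configuration, $W$ is a function of the data, and $\sum_t\sigma_t^2\le e^{2T}$ along every chain. For $1\le j<T$, given $D_{j-1}$, the transcript has at most $e^{8\lambda r_j}$ possible values.
\end{lemma}
\begin{proof}
No profitable move lowers any potential. Hence the level-$j$ messages have total length at most $2\lambda r_j$. There are at most $4\lambda r_0=2^T$ moves, which bounds the radii. Since $r_{T-1}<1/\lambda$, no move is made at level $T-1$, the only level that can use $g_\star$. Finally, messages of level at most $j-2$ are determined by $D_{j-1}$ and the preceding transcript. The remaining messages have total length at most $4\lambda r_{j-1}=8\lambda r_j$.
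\end{proof}

From now on, the configuration is the final one.

\subsection{The output generator}

Let $v_t$ be a grid point minimizing
\[
\operatorname{pen}_t(v)=\sum_{\delta\le\sigma_t}\delta^2\,
\one\Big\{\text{some }a_{j,t,\delta}=\bot,\ \text{ or }\ \Big\|y_v-y_{o_t}-\sum_ja_{j,t,\delta}\Big\|_\delta\ge\frac12\Big\}.
\]
Write $\Pi_J$ for projection onto an interval $J$. The learner's next-token probability is the local process
\[
q_t=(1-e^{-3T})\,\Pi_{I_t}v_t+e^{-3T}\cdot(\text{arithmetic midpoint of }I_t)\ \in I_t .
\]
It predicts $\widehat V(x)$, the mean of $\phi$ on $k$ independent chains generated by $q$ from $x$.

Define the \emph{defect}
\[
b_t=\sum_{j<T}\sum_{\delta\le\sigma_t}\delta^2\,\one\{a_{j,t,\delta}=\bot\ \text{ or }\ \|\Delta_{j,t}-a_{j,t,\delta}\|_\delta>12\eta\}.
\]
The next lemma says that $q_t$ errs only through defects and unexposed errors of $o$.

\begin{lemma}\label{lem:output}
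There is an adapted process $n_t\ge0$ with $\E_tn_t\le C(b_t+e^{-3T}\sigma_t^2)$ such that, for every closed interval $J\supseteq\Ball_t(2\sigma_t)$ in $\Theta$,
\[
w_t\langle q_t,\Pi_Jp_t\rangle\le CT\big(n_t+w_t(\Omega_{0,t}\cap J\setminus I_t)\big).
\]
\end{lemma}
\begin{proof}
We drop the index $t$. Since $12\eta T<1/2$, we have $\operatorname{pen}(v)\le\operatorname{pen}(p)\le b$. At any resolution $\delta\le\min\{\alpha(v,p),\sigma\}$ we have $\|y_v-y_p\|_\delta=1$, so one of $v,p$ is penalized and $\delta^2\le b$. Thus $\alpha(\Pi_Iv,\Pi_Ip)^2\le Cb$. The formula for $\alpha$ in Lemma~\ref{lem:token}(c) gives $\alpha(q,\Pi_Iv)^2\le Ce^{-3T}\sigma^2$. So the one-sided interval $E=\langle q,\Pi_Ip\rangle$ satisfies
\[
\alpha(E)^2\le C(b+e^{-3T}\sigma^2).
\]
Also $q[z]\ge e^{-3T}u[z]/2$ for all $u\in I$ and $z\in\{0,1\}$. Hence $w(E)\le4T\min\{w(E),1\}$.

If $\alpha(\Pi_Ip,p)\le\alpha(E)$, put $n=\min\{w(E),1\}$. Its conditional mean is at most $C\alpha(q,p)^2\le4C\alpha(E)^2$.

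Otherwise put $n=0$ and $E'=\langle\Pi_Ip,\Pi_{\Ball(2\sigma)}p\rangle$. Then $\alpha(E\cup E')\le3\alpha(E')$ and $\alpha(q,p)\le2\alpha(\Pi_Ip,p)$. Applying Lemma~\ref{lem:token}(c) to $E\cup E'$ and to $E'$ gives $\min\{w(E),1\}\le Cw(E')$.

Both $E'$ and $\langle\Pi_Ip,\Pi_Jp\rangle$ lie in $\Omega_0\cap J\setminus I$, and the lemma follows.
\end{proof}

\section{Analysis of the learner}\label{sec:analysis}

Draw a fresh prompt $X$ and $k$ independent target chains from it, so that $t$ runs from $1$ to $kM$. A process is \emph{public} if its value at time $t$ depends only on $(W,X,Z_{<t})$. Let $\Q$ be the law in which these tokens are generated by $q$ instead, and everything else is unchanged. Under $\Q$, the pair $(X,Z)$ is independent of $g_\star$ and the data given $W$, and the $k$ chains are independent given $(W,X)$.

\subsection{Envelopes and descriptions}

The objects in this subsection are used only in the analysis. Put
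\[
\rho_i=T^{17+13i},\qquad\gamma_i=\rho_{i-1}/2,\qquad J^0_t=\Ball_t(e^T\sigma_t),
\]
and let $A_0\in\{\pm1\}$ be the sign of $V_{g_\star}(X)-\widehat V(X)$. For each variable $A_i$ constructed below, define
\[
\widehat p^{\,i}_t=\Pr(Z_t=1\mid W,A_i,X,Z_{<t}),\qquad
\Lambda^i_t=\prod_{t'\le t}\frac{\widehat p^{\,i}_{t'}[Z_{t'}]}{q_{t'}[Z_{t'}]} .
\]
Thus $\Lambda^i_t$ is the density of the true law of $(W,A_i,X,Z_{\le t})$ with respect to its law under $\Q$. For $i=1,\ldots,T$, proceed as follows.

\begin{enumerate}
\item Substituting a possible value of $A_{i-1}$ into $\widehat p^{\,i-1}$ gives a public process $u_t$. Let $h^i_t$ be the least radius for which $\Ball_t(h^i_t)$ contains $J^{i-1}_t$ and every such $u_t$ with $\sum_{t'\le t}\alpha(o_{t'},u_{t'})^2\le e^T$.

\item Define a local radius by averaging out the earlier chains. When the current chain has produced the prefix $z$, set
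\[
(\bar h^i_t)^2=e^{\rho_i}\sum_{l=1}^k\E_\Q\big[(h^i_{(l-1)M+|z|+1})^2\ \big|\ W,X,\ \text{chain $l$ starts with }z\big].
\]
Put $\bar J^i_t=\Ball_t(\bar h^i_t)$ and $J^i_t=\Ball_t(h^i_t)\cup\bar J^i_t$. Since $J^0$ is local, $\bar J^i_t\supseteq J^0_t$.

\item Given $W$, apply Lemma~\ref{lem:cover} with $\rho=\rho_i$ to the measure
\[
\mu_i(B)=\E_\Q\Big[\sum_t\kappa_t(J^i_t)\,\kappa_t\{\theta\in J^i_t:(s_t,\theta)\in B\}\ \Big|\ W\Big].
\]
Let $F^i_j$ be the resulting approximation of $F_j$, for $1\le j\le T$. Put $A_i=(A_{i-1},F^i_1,\ldots,F^i_T)$.
\end{enumerate}

Given $W$, the variable $A_i$ has at most $\exp(T^{12}\rho_i)$ values. By induction, along every token sequence,
\begin{equation}\label{eq:energy}
\sum_t(h^i_t)^2\le e^{\rho_i/2},\qquad\sum_t(\bar h^i_t)^2\le k^2e^{3\rho_i/2}.
\end{equation}
Since $q_t\in J^i_t$, Lemma~\ref{lem:token}(e) shows that $\mu_i$ has mass at most $e^{2\rho_i}$, as step 3 requires. Finally, put $F^{T+1}_j=F_j$ and $A_{T+1}=(A_T,F_1,\ldots,F_T)$.

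For $1\le i\le T$ and $1\le j\le T$, define
\begin{align*}
\tau_i&=\min\{t:\log\Lambda^{i'}_t>\gamma_{i'}\text{ for some }i<i'\le T+1\},\\
N^i_t&=\{\theta\in J^i_t:\ |F^i_{j'}-F_{j'}|(s_t,\theta)>\eta\text{ for some }j'\},\\
\sigma^i_{j,t}&=\min\{\bar h^i_t,\ \alpha(o_t,\med F^i_j(s_t))\},
\end{align*}
with $\min\emptyset=\infty$. Say that $(i,j)$ is \emph{within budget} at time $t$ if the sum of $(\sigma^i_{j,t'})^2$ over the times $t'\le t$ of the current chain is at most $e^T$. Let $\mathcal T_i$ be the set of times at which $(i,T)$ is within budget and $\sigma^i_{T,t}=\bar h^i_t$.

\begin{lemma}\label{lem:good}
There is an event $\cG$ with $\Pr(\cG^c)\le CT^{-25}$ on which the following hold for all $1\le i\le T$ and $0\le j<T$.
\begin{enumerate}
\item[(G1)] On each chain, $\sum_tw_t(\Omega_{j,t})$ and $\sum_t\alpha(\Omega_{j,t})^2$ are at most $R$. Over all chains, $\sum_t\kappa_t(\Omega_{0,t})^2\le e^{3T}$.
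\item[(G2)] On each chain, $\sum_tw_t(\Omega_{j,t}\cap\bar J^i_t)$ and $\sum_t\alpha(\Omega_{j,t}\cap\bar J^i_t)^2$ are at most $T^{-100}r_j+\rho_i/\lambda^2$.
\item[(G3)] $\widehat p^{\,i-1}_t\in J^i_t$ for all $t$.
\item[(G4)] $\displaystyle\sum_{t\le\tau_i}\alpha(N^i_t)^2+\sum_{t<\tau_i}\kappa_t(N^i_t)^2+\sum_{t<\tau_i,\ t\in\mathcal T_i}\kappa_t(\Ball_t(h^i_t))^2\le e^{-5T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(G1) Since $\E_tw_t(\Theta)\le2L$, Lemma~\ref{lem:bag} applies with $U_t=\Theta$, $S=R$, and $\pi=0$. This covers $j=0$ too: by~\eqref{eq:median}, $\Omega_{0,t}$ lies in the error set of the first bagged posterior. For the bound on $\kappa$, stop before $\sum\alpha(\Omega_{0,t})^2$ exceeds $kR$, and use Lemma~\ref{lem:token}(e) and Markov's inequality.

(G2) For $j=0$ this follows from (G1). For $j\ge1$, let $U_t$ be the union of $\bar J^i_t$ over all transcripts that are possible given $D_{j-1}$. By Lemma~\ref{lem:protocol} and~\eqref{eq:energy}, each chain has
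\[
\sum_t\alpha(U_t)^2\le4k^2e^{8\lambda r_j+3\rho_i/2}.
\]
Lemma~\ref{lem:token}(d,e) gives $\E_tw_t(U_t)\le CL^2(\alpha(U_t)^2+\alpha(\Omega_{0,t})^2)$. By the previous paragraph, $\sum\alpha(\Omega_{0,t})^2\le T^{60}R$ on a fresh block except with probability $CT\xi$. So Lemma~\ref{lem:bag} applies with $S=8\lambda r_j+2\rho_i$ and $\pi\le CT\xi$. A union bound over $i$, $j$, and the chains costs $CT^5\xi=CT^{-25}$.

(G3) Write $\widehat p=\widehat p^{\,i-1}$. The product $\prod_to_t[Z_t]/\widehat p_t[Z_t]$ has mean one. Hence on (G1), outside probability $C\xi$, Markov's inequality and Lemma~\ref{lem:sums}(c) give
\[
\sum_t\ell_t\langle\widehat p_t,p_t\rangle\le T+\sum_t\ell_t(\Omega_{0,t})\le3kR .
\]
Outside a further probability $C\xi$, Lemma~\ref{lem:sums}(a,b) gives $\sum_t\alpha(\widehat p_t,p_t)^2\le kR/\xi$. Then $\sum_t\alpha(o_t,\widehat p_t)^2\le e^T$, and step 1 applies.

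(G4) If $f\ge0$ is a function of $(W,A_{i+1},X,Z_{\le t})$, then
\begin{equation}\label{eq:dominate}
\E\big[f\,\one\{\log\Lambda^{i+1}_t\le\gamma_{i+1}\}\big]\le e^{\rho_i/2}\,\E_\Q f .
\end{equation}
Let $K^i_t$ be the set of $\theta\in J^i_t$ at which $|F^i_j-F^{i+1}_j|(s_t,\theta)>\eta/T$ for some $j$. The measures $\mu_i$ increase with $i$, so $\E_\Q\sum_t\kappa_t(K^i_t)^2\le2Te^{-\rho_i}$. The intervals $J^i_t$ also increase, so $N^i_t\subseteq\bigcup_{i'=i}^TK^{i'}_t$. Apply~\eqref{eq:dominate} at scale $i'$ to $\kappa_t(K^{i'}_t)^2$ at time $t$, and to $\alpha(K^{i'}_t)^2$ at time $t-1$. It follows that the first two sums in (G4) have mean at most $CT^3e^{-\rho_1/2}$.

Given $W$, $A_i$, and $X$, membership in $\mathcal T_i$ depends only on the past of the current chain. Lemma~\ref{lem:token}(e) and step 2 give
\[
\E_\Q\sum_{t\in\mathcal T_i}\kappa_t(\Ball_t(h^i_t))^2
\le CL^2e^{-\rho_i}\,\E_\Q\sum_{t\in\mathcal T_i}(\bar h^i_t)^2\le CL^2ke^{T-\rho_i}.
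\]
Apply~\eqref{eq:dominate} once more. Since $\rho_1=T^{30}$, Markov's inequality completes the proof.
\end{proof}

\subsection{Errors inside an envelope are mostly exposed}

Let $Y_i=\sum_{t<\tau_i}w_t(\Omega_{0,t}\cap J^i_t\setminus I_t)$.

\begin{lemma}\label{lem:exposed}
$\E[Y_i\one_\cG]\le3T^{12}\rho_i/\lambda$ for $1\le i\le T$.
\end{lemma}
\begin{proof}
By~\eqref{eq:median}, $\sigma^i_{j,t}\le\alpha(\Omega_{0,t})+\alpha(\Omega_{j,t})+\alpha(N^i_t)$. So on $\cG$, every $(i,j)$ is within budget at all times $t<\tau_i$. Also by~\eqref{eq:median},
\begin{equation}\label{eq:reach}
\Omega_{0,t}\cap J^i_t\setminus(\Omega_{j,t}\cup N^i_t)\subseteq\langle o_t,\med F^i_j(s_t)\rangle .
\end{equation}

Work on $\cG$, and consider a threshold $\theta$ counted in $Y_i$ at time $t$. If $\theta\notin N^i_t\cup\bar J^i_t$, then~\eqref{eq:reach} with $j=T$ shows that $t\in\mathcal T_i$, and $\theta\in\Ball_t(h^i_t)$. By Lemma~\ref{lem:token}(d), Cauchy--Schwarz, (G1), and (G4), these thresholds and those in $N^i_t$ have total weight at most $2e^{-T}$.

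Every other counted threshold lies in $\bar J^i_t\setminus N^i_t$. It also lies in $\Omega_{j,t}\setminus\Omega_{j+1,t}$ for some $j<T$, since $\Omega_{T,t}$ is empty. By~\eqref{eq:reach}, it lies in $\Ball_t(\sigma^i_{j+1,t})$.

Consider the level-$j$ move that sends the index of $F^i_{j+1}$, a message of length $T^{10}\rho_i$, and raises $\sigma_t$ to $\max\{\sigma_t,\sigma^i_{j+1,t}\}$ while $(i,j+1)$ is within budget. The new exposed interval lies in $\bar J^i_t$. By (G2), the cap in $\Phi_j$ therefore removes at most $\rho_i/\lambda^2$ of the newly exposed weight on each chain. The capped quantity never decreases, on or off $\cG$. The move is not profitable, so the thresholds assigned to level $j$ have expected weight on $\cG$ at most
\[
k\,(T^{10}\rho_i/\lambda+\rho_i/\lambda^2).
\]
Summing over the $T$ levels proves the lemma.
\end{proof}

\subsection{Likelihood ratios stay small until defects accumulate}

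Let $\tdef$ be the first $t$ with $\sum_{t'\le t}b_{t'}\ge1$, and let $\tau=\min\{\tau_1,\tdef\}$. The event $\{t<\tdef\}$ is predictable, so Lemmas~\ref{lem:protocol} and~\ref{lem:output} give
\begin{equation}\label{eq:near}
\E\sum_{t<\tdef}n_t\le C\,\E\min\Big\{1,\sum_tb_t\Big\}+Cke^{-T}.
\end{equation}

\begin{lemma}\label{lem:ratio}
$\Pr(\tau_1<\tdef)\le CT^{-25}$.
\end{lemma}
\begin{proof}
For $2\le i\le T+1$, let $\mathcal E_i$ be the event that $\cG$ holds, $\tau_1<\tdef$, and $i$ is the largest index with $\log\Lambda^i_{\tau_1}>\gamma_i$. If $i<T$, then $\tau_1<\tau_{i+1}$ on $\mathcal E_i$. If $i\ge T$, set $J^{i+1}_t=\Theta$ and $Y_{i+1}=\sum_tw_t(\Omega_{0,t})$, which is at most $kR$ on $\cG$. Since $\rho_{i+1}=2T^{26}\gamma_i$, in both cases
\[
\E[Y_{i+1}\one_\cG]\le CT^{-42}\gamma_i .
\]
Put $p'_t=\Pi_{J^{i+1}_t}p_t$. By (G3) and~\eqref{eq:logloss}, on $\mathcal E_i$,
\begin{equation}\label{eq:split}
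\log\Lambda^i_{\tau_1}=\sum_{t\le\tau_1}\ell_t\langle q_t,p'_t\rangle-\sum_{t\le\tau_1}\ell_t\langle\Pi_{J^{i+1}_t}\widehat p^{\,i}_t,p'_t\rangle .
\end{equation}
All these intervals are predictable and one-sided. By Lemma~\ref{lem:output}, on $\mathcal E_i$,
\[
\sum_{t\le\tau_1}w_t\langle q_t,p'_t\rangle\le CT\Big(\sum_{t<\tdef}n_t+Y_{i+1}\Big).
\]
By~\eqref{eq:near} and Markov's inequality, this is at most $\gamma_i/3$ outside probability $CT/\gamma_i+CT^{-41}$. By Lemma~\ref{lem:sums}(c), the first sum in~\eqref{eq:split} is then at most $2\gamma_i/3$ outside probability $C/\gamma_i$. By Lemma~\ref{lem:sums}(a), the second sum is at least $-\gamma_i/3$ outside probability $e^{-\gamma_i/6}$. Together these bounds contradict $\mathcal E_i$. Since $\gamma_i\ge T^{30}/2$, we get $\Pr(\mathcal E_i)\le CT^{-29}$. Sum over $i$ and add $\Pr(\cG^c)$.
\end{proof}

\subsection{Defects are rare}

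The descriptions $F^1_j$ are reliable up to time $\tau$, but a move cannot observe $\tau$. Abstention limits the cost of acting too late.

\begin{lemma}\label{lem:defect}
$\E\min\{1,\sum_{t\le kM}b_t\}\le CT^{-21}$.
\end{lemma}
\begin{proof}
We work on the first chain. Let $\tobs$ be the first $t\le M$ with $\Pr(\tau<t\mid W,X,Z_{<t})>\beta/2$, and let $\mathcal B=\{\tau\le M,\ \tau<\tobs\}$. Then
\begin{equation}\label{eq:obs}
\Pr(\tobs\le M)\le2\Pr(\mathcal B)/\beta .
\end{equation}

Fix a level $j$. A \emph{pair} is $(t,\delta)$ with $\delta\le\sigma_t$, and its \emph{size} is $\delta^2$. With $F^1_0=F_0$, put
\[
\widehat\Delta_t=(F^1_{j+1}-F^1_j)(s_t,\cdot)\,\one_{J^0_t}.
\]
Call a pair \emph{spoiled} if $\|\widehat\Delta_t-\Delta_{j,t}\|_\delta>4\eta$.

If $\Omega_{j,t}\cup\Omega_{j+1,t}\not\subseteq J^0_t$, then $e^T\sigma_t\le\alpha(\Omega_{0,t})+\alpha(\Omega_{j,t})+\alpha(\Omega_{j+1,t})$. On $\cG$, the pairs at such times have total size at most $e^{-T}$. At all other times,
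\[
\|\widehat\Delta_t-\Delta_{j,t}\|_\delta\le2\eta+\frac{2\alpha(N^1_t)}\delta,\qquad
\|\Delta_{j,t}\|_\delta\le2\eta+\frac{\alpha\big((\Omega_{j,t}\cup\Omega_{j+1,t})\cap\bar J^1_t\big)}\delta .
\]
We have $\sum_{\delta<x}\delta^2\le2x^2$. By the first bound and (G4), on $\cG$ the spoiled pairs with $t\le\tau$ have total size at most $2e^{-T}$. By the second bound and (G2), on $\cG$,
\[
\Gamma_j\le CT^2(T^{-100}r_j+\rho_1/\lambda^2)+e^{-T}\le r_j
\]
for any admissible guesses. So the cap in $\Psi_j$ is inactive on $\cG$.

We test two moves. Each sends the indices of $F^1_j$ and $F^1_{j+1}$ (only the latter if $j=0$), a message of length $2T^{10}\rho_1$. Each goes through the times $t<\tobs$ in order and changes all \emph{eligible} level-$j$ guesses at time $t$, provided that the pairs changed earlier have total size at most $1$. The changed pairs thus have total size at most $3$. Neither move is profitable, so each raises $\E\Gamma_j$ by at most
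\[
2T^{10}\rho_1/\lambda+6\Pr(\cG^c)\le CT^{-25}.
\]

\emph{First move.} The eligible guesses are the abstentions, and they are replaced by $\widehat\Delta_t$. Let $H_1$ be the total size changed. Each change gains $\beta$ per unit of size, and loses $1$ if the pair is spoiled. The set of changed pairs is public, and $\Pr(\tau<t\mid W,X,Z_{<t})\le\beta/2$ at each of them. The expected gain is therefore at least $(\beta/2)\E H_1-CT^{-25}$. Hence $\E H_1\le CT^{-24}$.

\emph{Second move.} A guess $a\ne\bot$ at a pair is eligible if $\|\widehat\Delta_t-a\|_\delta>8\eta$, and it is replaced by $\bot$. Let $H_2$ be the total size changed at times $t\le\tau$. A change at an unspoiled pair gains $1-\beta$ per unit of size, and no change loses more than $\beta$. Changes after time $\tau$ occur only on $\mathcal B$. Hence $\E H_2\le4\beta\Pr(\mathcal B)+CT^{-25}$.

Every unspoiled pair with $\|\Delta_{j,t}-a\|_\delta>12\eta$ is eligible for the second move. Summing over the levels gives
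\[
\zeta:=\E\min\Big\{1,\sum_{t\le\min\{\tau,M\},\ t<\tobs}b_t\Big\}\le CT^{-23}+4T\beta\Pr(\mathcal B)=CT^{-23}+\frac{\Pr(\mathcal B)}3 .
\]
On the other hand, $\Pr(\mathcal B)\le\Pr(\tau_1<\tdef)+\zeta$. By Lemma~\ref{lem:ratio}, both $\zeta$ and $\Pr(\mathcal B)$ are at most $CT^{-23}$. With~\eqref{eq:obs},
\[
\E\min\Big\{1,\sum_{t\le M}b_t\Big\}\le\zeta+\Pr(\mathcal B)+\Pr(\tobs\le M)\le CT^{-22}.
\]
The total defect has the same law on each of the $k\le T$ chains.
\end{proof}

\subsection{The score is predicted correctly}

\begin{proposition}\label{prop:bayes}
In the Bayesian setting, the learner uses $T^{411}$ samples and achieves $\E|\widehat V(X)-V_{g_\star}(X)|\le CT^{-3}$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:ratio} and~\ref{lem:defect}, $\Pr(\tau<\infty)\le CT^{-21}$. Put $p'_t=\Pi_{J^1_t}p_t$ and consider the intervals $\langle q_t,p'_t\rangle$. Lemmas~\ref{lem:output}, \ref{lem:exposed}, and~\ref{lem:defect}, together with~\eqref{eq:near}, give
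\[
\E\min\{w_{\rm tot},2\}\le CT^{-20}.
\]
By Markov's inequality and Lemma~\ref{lem:sums}(c), there is an event $\mathcal H\subseteq\cG$ with $\Pr(\mathcal H^c)\le CT^{-8}$ on which $\ell_{\rm tot}\le2T^{-6}$.

Let $\Lambda=\Lambda^0_{kM}$. As in~\eqref{eq:split}, on $\mathcal H$,
\[
\Lambda\le e^{2T^{-6}}\exp\Big(-\sum_t\ell_t\langle\Pi_{J^1_t}\widehat p^{\,0}_t,p'_t\rangle\Big).
\]
The last factor has mean at most one, by Lemma~\ref{lem:token}(a). Also $\E[1/\Lambda]=1$. Therefore
\[
\E[\one_{\mathcal H}(\Lambda+1/\Lambda-2)]\le CT^{-6}.
\]
Since $(1-1/\Lambda)_+^2\le\Lambda+1/\Lambda-2$, we obtain $\E(1-1/\Lambda)_+\le CT^{-3}$. This is the total variation distance between the true law of $(W,A_0,X,Z)$ and its law under $\Q$. Finally, by the definition of $A_0$,
\[
\E|V_{g_\star}(X)-\widehat V(X)|=\E[A_0\phi]-\E_\Q[A_0\phi]\le CT^{-3}.\qedhere
\]
\end{proof}

\subsection{Removing the Bayesian assumptions}\label{sec:remove}

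\begin{theorem}\label{thm:main}
Let $\cF$ have pseudo-dimension at most $d$. For all $d,M,k\ge1$, every $k$-chain score $\phi$, and $0<\varepsilon<1$,
\[
m_\phi^{\cF,M}(\varepsilon)\le\big(C\max\{d,\ k,\ 1/\varepsilon,\ \log\log(16M)\}\big)^{830}.
\]
\end{theorem}
\begin{proof}
Let $T$ be a large constant multiple of the maximum, rounded up. Put $n=T^{411}$ and $N=T^{830}$.

Round each $p_g(s)$ to a nearest grid point by a nondecreasing map. This does not increase the pseudo-dimension. By a token-by-token coupling, it changes the law of $N$ samples by at most $NM/G$ in total variation, and each value $V_g(x)$ by at most $kM/G$. Both are at most $T^{-70}$. So we may assume that all probabilities lie on the grid.

Fix a finitely supported $P'$. A learner is then a point of a finite-dimensional cube, there are finitely many targets, and each risk is convex and continuous in the learner. By Proposition~\ref{prop:bayes} and the minimax theorem, one $n$-sample learner $\mathcal A_{P'}$ has expected error at most $CT^{-3}$ under $P'$ for every target.

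Now let $P$ be arbitrary, and take $N-1$ samples. To predict at $x$, let $P'$ be the empirical law of $x$ and the $N-1$ training prompts. Run $\mathcal A_{P'}$ on the first $n$ samples and evaluate its output at $x$.

To analyze this rule, draw $N$ independent prompts from $P$. Choose $n+1$ indices uniformly with replacement. Train $\mathcal A_{P'}$ on fresh chains at the first $n$ chosen prompts, and test it at the last. The expected error is at most $CT^{-3}$. The indices are distinct with probability at least $1/2$. Conditional on this event, the experiment has the same law as our rule, by exchangeability. Our rule therefore has expected error at most $2CT^{-3}$. Adding the rounding errors leaves the total below $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:kl}
Let $\cF$ have pseudo-dimension at most $d$. For all $d,M\ge1$ and $\varepsilon,\delta\in(0,1)$,
\[
m_{\ct}^{\cF,M}(\varepsilon,\delta)\le\Big(\frac{Cd\log\log(16M)}\varepsilon\Big)^{C}\log\frac2\delta .
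\]
\end{corollary}
\begin{proof}
Let $a=\varepsilon/400$. The bound $\KL(u\|v)\le(u-v)^2/(v(1-v))$ gives
\[
\KL\big(u\,\|\,(1-a)v+a/2\big)\le8|u-v|/a+8a .
\]
Apply Theorem~\ref{thm:main} to $\phi=Z_M$ at accuracy $c\varepsilon^2$, and smooth the output in this way. By Markov's inequality, its KL risk is at most $\varepsilon/24$ with probability at least $2/3$. Among $K=\lceil\log(2/\delta)\rceil$ independent runs, one succeeds with probability at least $1-\delta/2$.

We finish with~\cite[Lemma 4.3]{dmm}. It states that if one of $K$ fixed predictors has KL risk at most $\varepsilon/24$, then $O(\varepsilon^{-1}\log(256/\varepsilon)\log(2K/\delta))$ further pairs $(X,Z_M)$ suffice to produce a predictor of risk at most $\varepsilon$, with probability at least $1-\delta/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first record the standard example showing that the law of the chain is more expensive.

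\begin{proposition}\label{prop:trace}
For every $M\ge2$ there is a class of pseudo-dimension one with the following property. Any learner that outputs, with probability at least $2/3$, a law at total variation distance less than $1/4$ from the law of the target chain needs at least $\log_2M-1$ samples. This holds with a single prompt.
\end{proposition}
\begin{proof}
Let $g_i$ emit $1$ at step $i$ and fair tokens elsewhere. Two distinct generators never take the value $1$ at the same state, so the pseudo-dimension is one. Their chain laws are at distance $1/2$, so any output succeeds for at most one $i$.

Draw $i$ uniformly. Given $n$ chains, it is uniform on the positions at which all of them show $1$. The number of these is $1+\operatorname{Bin}(M-1,2^{-n})$, whose reciprocal has mean at most $2^n/M$. Hence $2^n/M\ge2/3$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently large $M$, there are a finite class of pseudo-dimension one and a two-chain score $\phi$ with $m_\phi^{\cF,M}(1/3)\ge c\sqrt{\log\log M}$.
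\end{theorem}
\begin{proof}
Let $K_j=8^{j+1}$ and $B_j=2^{3K_j/2}$. Consider the tree whose level-$j$ nodes are the sequences $(c_1,\ldots,c_j)$ with $c_i\in\{1,\ldots,B_i\}$. Level $j$ has at most $2^{12K_j/7}$ nodes. Let the depth $N$ be the largest integer with $K_N2^{12K_N/7}\le M$. Then $N\ge c\log\log M$.

There is one generator for each root-to-leaf path. Take distinct prompts $x_1,\ldots,x_N$ of equal length. A chain from $x_j$ begins with one segment of $K_j$ tokens for each level-$j$ node, in a fixed order. The segment of the node on the path consists of ones. Every other token, at every other state, is fair.

Each state at which the generators differ thus tests whether one node lies on the path. Two incomparable nodes cannot both lie on a path, and a node cannot lie on it without its ancestors. So the pseudo-dimension is one.

At $x_j$, let $\phi=1$ if some node with odd last coordinate has an all-ones segment in both chains, and let $\phi=0$ otherwise. If the target path has odd $c_j$, then $V(x_j)=1$. Otherwise,
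\[
V(x_j)\le2^{12K_j/7}\,4^{-K_j}\le2^{-18}.
\]

Let $P$ be uniform on the prompts, and draw the coordinates $c_i$ independently and uniformly. If $n+1\le\sqrt N/2$, the $n$ training prompts and the test prompt $x_j$ are distinct with probability at least $7/8$. Condition on such prompts and on $c_j$.

Let $x_i$ be the deepest training prompt. Among the training chains, only this one depends on $c_i$. Given $c_1,\ldots,c_{i-1}$, its likelihood ratio against fair tokens is $2^{K_i}/B_i$ times the number of all-ones segments among the $B_i$ children of $(c_1,\ldots,c_{i-1})$. Under fair tokens, this ratio has mean one and variance at most $2^{K_i}/B_i=2^{-K_i/2}$. Replacing this chain by fair tokens therefore changes the joint law of the training data by at most $2^{-K_i/4}$ in total variation.

Repeat with the next deepest training prompt, and so on. For each value of $c_j$, the training data are within $\sum_i2^{-K_i/4}\le2^{-15}$ of fair tokens. Every learner thus has expected error at least
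\[
\tfrac78\cdot\tfrac12\,(1-2^{-14})(1-2^{-18})>\tfrac13 .\qedhere
\]
\end{proof}

The same bound holds for every $k\ge2$, since a score may ignore the additional chains.

\section{Discussion and future work}\label{sec:discussion}

For deterministic classes of finite VC dimension, chains, answers, and scores can all be learned with no dependence on the horizon. Randomness separates these goals. At fixed pseudo-dimension, the law of the chain can cost $\log M$ samples, while every fixed score costs at most a power of $\log\log M$.

The main open question is whether one-chain scores, and in particular the final token, can be learned with no dependence on $M$. By Theorem~\ref{thm:lower}, a proof would have to use an argument that fails for two chains. It also remains to find the correct exponent of $\log\log M$ for $k\ge2$, and to decide whether doubly logarithmic dependence on $M$ is compatible with nearly linear dependence on $d/\varepsilon$.

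\appendix
\section{Proofs of the statistical tools}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:token}]
Put $a=\log(v/u)$ and $b=\log((1-u)/(1-v))$. Then $Y=\ell(E)$ equals $a$ if $Z=1$ and $-b$ otherwise. With $\mu=\E Y$, we have $w(E)=\one\{Z=1\}\mu/p$ and $0\le\mu/p\le a$.

(a) The quantity $\E e^{-Y}=pu/v+(1-p)(1-u)/(1-v)$ is nonincreasing in $p$ and equals $1$ at $p=v$. So $\E e^{-Y}\le1$. Equivalently, $\E\chi(Y)\le\mu$, where $\chi(x)=e^{-x}-1+x$. Next,
\[
\E e^{w(E)/6-Y/2}\le\E e^{-Y/2}+\frac\mu6e^{-a/3}.
\]
If $a\le2$, use the inequality $\chi(x/2)\le\chi(x)/3$ for $x\le2$. It holds because $\chi(x)-3\chi(x/2)$ decreases to $0$ on $(-\infty,0]$, increases on $[0,\log4]$, then decreases, and is positive at $2$. It gives
\[
\E e^{-Y/2}=1-\mu/2+\E\chi(Y/2)\le1-\mu/6 .
\]
If $a>2$, then
\[
1-\E e^{-Y/2}\ge\tfrac12\E(1-e^{-Y/2})^2\ge\tfrac p2(1-1/e)^2\ge\frac p{2e}\ge\frac{pa}6e^{-a/3}\ge\frac\mu6e^{-a/3}.
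\]

(b) The second moment is $(1-p)^2b^2/p+(1-p)b^2$. By (a), $(1-p)(e^b-1)\le p(1-e^{-a})$. So the first term is at most $p(1-e^{-a})^2\le\min\{p,2p\chi(a)\}$. The second is at most $2(1-p)\chi(-b)\le2p$. The sum is at most $\min\{3p,2\mu\}$, while $\E\min\{w(E),1\}=\min\{p,\mu\}$.

(c) For $\theta=u+x(v-u)$ with $0\le x\le1$, we have
\[
x(1-x)\,v(1-u)\le\theta(1-\theta)\le v(1-u).
\]
Integrating gives the formula for $\alpha$. Now let $Z=1$ and
\[
\psi=\frac{(v-u)(p-u)}{pv(1-u)}\le1 .
\]
The upper bound on $\theta(1-\theta)$ gives $w(E)\ge\psi/2$. Since $(p-\theta)/(1-\theta)$ is decreasing, $w(E)\le a(p-u)/(p(1-u))$. This is at most $2\psi$ if $v\le2u$. If $v>2u$, then $\psi\ge1/4$. So $\min\{w(E),1\}\asymp\psi$, which is the stated formula.

(d) The weight vanishes if $Z=0$. If $Z=1$, then $dw/d\kappa=(p-\theta)/(p\sqrt{1-\theta})\le\kappa\langle\theta,p\rangle$.

(e) Write $J=[u,v]$. Since $\sqrt\theta+\sqrt{1-\theta}\ge1$, we have $\kappa(J)\le\alpha(J)+|\log(v[Z]/u[Z])|$. As $p\le v$ and $v/u\le G$,
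\[
p\log^2(v/u)\le CL^2(\sqrt v-\sqrt u)^2\le CL^2\alpha(J)^2 .
\]
The term for $Z=0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Part (a) is Ville's inequality for the supermartingale $\exp(w_{\le t}/6-\ell_{\le t}/2)$. For the other parts, stop at the first $t$ with $w_{\le t}>x$. Up to and including that time, the sum of $\min\{w_t(E_t),1\}$ is at most $\min\{w_{\rm tot},x+1\}$. Part (b) follows from Lemma~\ref{lem:token}(c) and Markov's inequality. Part (c) follows from Lemma~\ref{lem:token}(b) and Kolmogorov's maximal inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use the following consequence of~\cite[inequality (1.4)]{rv}. Let $x,a\in(0,1)$, and suppose that $N$ functions from an $n$-point set to $[0,1]$ are pairwise $x$-separated in the supremum norm. Then
\[
\log N\le Cv\log(2n/x)\log^a(2n),
\]
where $v$ is their fat-shattering dimension at scale $cax$.

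Votes form the convex hull of a class of VC dimension at most $d$. Their unnormalized Rademacher average on $v$ points is thus at most $C\sqrt{dv}$. Shattering at scale $cax$ makes it at least $caxv/2$. Hence $v\le Cd/(ax)^2$.

Put $x=\eta/(2T)$. Suppose that $N=\lceil\exp(T^{10}\rho)\rceil$ votes pairwise differ by more than $x$ on sets of measure greater than $e^{-\rho}$. Sample $n=\lceil3e^{3\rho}\log N\rceil$ points from the normalized measure. With positive probability, every pair is separated at some sampled point. Taking $a=1/\log\log(100n)$ gives
\[
\log N\le CT^5(T\log T)^2\rho\log T<T^{10}\rho,
\]
a contradiction. A maximal separated family is therefore the required set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bag}]
Put $b=T^{40}$ and $n=T^{120}$. For $f\in\cF$ and a block, let $w(f)$ and $\ell(f)$ be the totals of $w_t$ and $\ell_t$ over the intervals $U_t\cap\langle p_f(s_t),p_t\rangle$. By~\eqref{eq:logloss},
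\[
\ell(f)=\sum_t\log\frac{(\Pi_{U_t}p_t)[Z_t]}{(\Pi_{U_t}p_f(s_t))[Z_t]},
\]
which changes sign when $f$ and $g_\star$ exchange roles. Put $H(f)=\ell(f)-w(f)/3$. Call the block \emph{misleading for $(g_\star,f)$} if $H(f)<-S$.

\emph{Step 1: few blocks mislead.} We claim that for $b$ independent blocks,
\begin{equation}\label{eq:mislead}
\E\max_{f\in\cF}\#\{\text{blocks misleading for }(g_\star,f)\}\le(\pi+\xi)b .
\end{equation}
Condition on $g_\star$ and $D$. Replace $U_t$ by the empty set from the first time at which $\sum_{t'\le t}\E_{t'}w_{t'}(U_{t'})>e^S$. This affects $\pi b$ blocks on average.

The expected weight on the truncated intervals is a measure of mass at most $e^S$ on pairs $(s,\theta)$. Let $S_l=2^lS$ for $0\le l\le T$. A class of VC dimension $d$ has an $x$-cover of size $(C/x)^d$ in $L^1$ of any probability measure~\cite{haussler}. So each $f$ has an approximation $f_l$, from a set of $\exp(CdS_l)$ generators, whose subgraph differs from that of $f$ on measure at most $e^{-S_l}$. Put $f_{T+1}=f$. Since $T+1\le S/2$, a misleading block satisfies one of
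\[
H(f_0)<-S/2,\qquad|H(f_l)-H(f_{l+1})|>1\quad(0\le l\le T).
\]
Assign the first event the index $l=0$. Each event of index $l$ has probability at most $e^{-S_l/4}$. For the first, this is Lemma~\ref{lem:sums}(a). For the others, split the intervals $U_t\cap\langle p_{f_l}(s_t),p_{f_{l+1}}(s_t)\rangle$ by their side of $p_t$ and by the sign with which they enter the difference. This gives four predictable one-sided sequences, each of expected total weight at most $2e^{-S_l}$. Apply Markov's inequality and Lemma~\ref{lem:sums}(c).

As $f$ varies, each of these $T+2$ families of events cuts at most $\exp(CdS_l)$ subsets out of any $N=\lfloor e^{S_l/4}/2\rfloor$ blocks. For all but the last family, this is a bound on the number of events. For the last, apply Sauer's lemma to the visited states and the grid thresholds, using $S_T\ge L$.

Add $N-b$ independent ghost blocks. Suppose that some event of the family contains at least $m$ real blocks. With probability at least $1/2$, it contains no ghost. Under a random permutation of the $N$ blocks, a fixed subset of size at least $m$ falls inside the real positions with probability at most $(b/N)^m\le e^{-mS_l/8}$. So the supposition has probability at most $2\exp(CdS_l-mS_l/8)$. Each family therefore contributes at most $Cd$ to the expectation in~\eqref{eq:mislead}. Since $Cd(T+2)\le\xi b$, the claim follows.

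\emph{Step 2: a posterior draw is accurate on its own blocks.} Draw $g'$ from the posterior given $D$ and the $b$ blocks. Then $g'$ has the same joint law with the data as $g_\star$ does. So~\eqref{eq:mislead} also holds with $g'$ in the role of the target. If a block is misleading for neither $(g_\star,g')$ nor $(g',g_\star)$, then
\[
w(g')/3-S\le\ell(g')\le S .
\]
Thus $w(g')\le6S$ on all but an expected fraction $2(\pi+\xi)$ of the blocks.

\emph{Step 3: leave one out.} Add the fresh block to the batch. Let $F^+$ be the bagged posterior on these $n+1$ blocks. It differs from the original vote by at most $b/n\le\eta/2$ everywhere. Hence $\Omega_t$ lies in the set $\Omega^+_t$ on which $F^+$ errs by more than $\eta/2$. Call a block \emph{bad} if $\sum_tw_t(\Omega^+_t\cap U_t)>S/\xi$. By exchangeability, the probability $\pi'$ that the fresh block is bad equals the expected fraction of bad blocks.

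Define a random \emph{query} as follows. Choose one of the $n+1$ blocks uniformly. If it is bad, choose $(s_t,\theta)$ with $\theta\in\Omega^+_t\cap U_t$ proportionally to weight. Otherwise return a dummy query. A generator \emph{errs} on $(s,\theta)$ if it disagrees with $g_\star$ about whether its mean at $s$ exceeds $\theta$. No generator errs on the dummy.

Draw $b$ independent queries, and draw $g'$ from the posterior given $D$ and their blocks. The vote of this random generator is $F^+$. So $g'$ errs on a new query with probability at least $\eta\pi'/2$.

The $b$ blocks are distinct except with probability $b^2/n\le\xi$. On a block with $w(g')\le6S$, the query is an error with probability at most $6\xi$. By Step 2, $g'$ errs on an expected fraction at most $C(\pi+\xi)$ of the $b$ queries.

The relative deviation bound of Vapnik and Chervonenkis~\cite{vapnik} implies that, for a class of VC dimension $d$ and $b$ independent points, the supremum of true error minus twice empirical error has mean at most $Cd(\log b)/b$. Here this is at most $\xi$. Therefore $\eta\pi'/2\le C(\pi+\xi)$, that is, $\pi'\le CT(\pi+\xi)$.

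This bounds the total weight on a fresh block by $S/\xi$. Applying Lemma~\ref{lem:sums}(b) on each side of $p_t$ bounds the sum of squared lengths by $S/\xi^2=T^{60}S$, outside a further probability $C\xi$. When both bounds hold, at most a fraction $2\xi$ of the $T^{290}$ chains in the block have either sum above $T^{-200}S$. The chains of a block are exchangeable, which gives the statement for a single chain.
\end{proof}

\end{document}
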